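\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\xmin}{x^{\star}}
\newcommand{\qA}{\overline{A}}
\newcommand{\qy}{\overline{y}}
\newcommand{\dA}{\delta_A}
\newcommand{\dy}{\delta_y}
\newcommand{\DA}{\Delta_A}
\newcommand{\Dy}{\Delta_y}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill $\Box$\medskip}

\begin{document}

\title{Sparse linear regression from perturbed dynamic data:\\ beyond the static noise threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifying a sparse dynamic system from noisy input and output records is a regression problem in which both the matrix and the observations are perturbed. For $k$ active parameters of comparable size, Fosson, Cerone and Regruto guarantee exact support recovery when the matrix entries are perturbed by order $k^{-2}$. The matrix uncertainty selector reaches order $k^{-1}$, which is the limit for unstructured perturbations. In dynamic problems, however, the perturbation is Toeplitz. We show that, with $m$ samples and $n>m$ candidate parameters, $O(\log\log k)$ convex programs recover signs and support under all Toeplitz perturbations of order $\max\{k^{-1},\sqrt{m/(kn)}\}$. This is $k^{-1/2}$ at a fixed compression ratio. The required excitation condition holds for finite impulse response models with Gaussian inputs of unknown, well-conditioned covariance once $m\geq Ck\log^3 n$. In that setting, the noise level is optimal among all estimators up to a factor $\sqrt{\log m}$.
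\end{abstract}

\section{Introduction}\label{sec:intro}

In errors-in-variables (EIV) regression, a linear system $y=Ax$ has to be solved although neither $y$ nor $A$ is known exactly. This is the usual situation in system identification, where the regressors are themselves measured signals \cite{sod07}. If the errors come from quantization, offsets or interference, they need not average out, and it is natural to regard them as unknown but bounded. If few parameters are active, compressed sensing suggests that they can be located from fewer samples than unknowns \cite{fou13}. The question is how large the errors may be.

Fosson, Cerone and Regruto \cite{fos20}, building on \cite{cer19}, give a two-stage answer. An $\ell_2$ stage estimates the signs of the parameters. Provided that these signs are right, an $\ell_1$ stage finds the support, under a coherence condition and a bound on the noise \cite[Theorem 2]{fos20}. For signals of unit power and $k$ active parameters of comparable size, the bound allows matrix errors of order $k^{-2}$. The matrix uncertainty selector of Rosenbaum and Tsybakov \cite{ros10} needs no signs and allows order $k^{-1}$.

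Both methods are static, in the sense that every entry of $A$ may be perturbed separately. In that model the order $k^{-1}$ is essentially final, see Section \ref{sec:ps}. In a dynamic system, instead, one measurement error is repeated along a whole diagonal of $A$. How to use this Toeplitz structure is left open in \cite{fos20}.

\subsection{Contribution}

We improve the support recovery theorem of \cite{fos20} for dynamic data, and go past the static limit. Let $\Dy$ and $\DA$ bound the errors on $y\in\R^m$ and $A\in\R^{m,n}$, and let the non-zero parameters have magnitudes in $[c,d]$. Up to constants that depend on the conditioning of $A$, the guarantees compare as follows.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & tolerated $\DA$ & signs assumed\\
\hline
\cite[Theorem 2]{fos20} & $(c/d)\,k^{-2}$ & yes\\
\cite[Theorems 1 and 2]{ros10} & $(c/d)\,k^{-1}$ & no\\
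Theorem \ref{th:det} (Toeplitz errors) & $(c/d)\max\{k^{-1},\sqrt{m/(kn)}\}$ & no\\
\hline
\end{tabular}
\end{center}

The gain over \cite{ros10} is a factor $\sqrt{km/n}$ when $km>n$, hence $\sqrt{k}$ when $n/m$ is fixed. There are three main results. First, Theorem \ref{th:det} shows that a polynomial-time algorithm attains the last line of the table, with $\Dy$ of order $c$, under a deterministic excitation condition. Second, Theorem \ref{th:gauss} proves this condition for finite impulse response (FIR) models with correlated Gaussian inputs, from $O(k\log^3n)$ samples. One input record then serves for all sparse systems and all perturbations. Third, Theorem \ref{th:low} shows that no estimator does better in this setting, up to a factor $\sqrt{\log m}$. For general ARX models, we also show that the same gain, up to a spectral peak factor, holds under the coherence hypothesis of \cite{fos20} itself (Proposition \ref{prop:coh}).

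Section \ref{sec:ps} sets up the model and reviews earlier work. Section \ref{sec:alg} builds the algorithm, and Section \ref{sec:ta} contains its analysis. Section \ref{sec:con} concludes.

\section{Problem statement}\label{sec:ps}

Let $\mathcal{X}$ be the set of vectors in $\R^n$ with at most $k$ non-zero entries, all of magnitude in $[c,d]$, where $c>0$. We wish to find the support $S$ and the signs of $\xtrue\in\mathcal{X}$. We have $y=A\xtrue$ with $A\in\R^{m,n}$, $2\leq m<n$, and we observe
\begin{equation}\label{data}
\qy=y+\dy,\qquad \qA=A+\dA,\qquad \|\dy\|_\infty\leq\Dy,\qquad \max_{t,j}|(\dA)_{t,j}|\leq\DA .
\end{equation}
Signals are scaled to have power of order one, so that the columns $A_j$ have norm of order $\sqrt m$.

For the ARX model
\begin{equation}\label{arx}
y_t=\sum_{j=1}^{n_a}a_jy_{t-j}+\sum_{j=1}^{n_b}b_ju_{t-j},\qquad t=1,\dots,m,
\end{equation}
we have $\xtrue=(a,b)$, and $A$ consists of the two Toeplitz matrices $(y_{t-j})$ and $(u_{t-j})$. A bounded equation error can be included in $\dy$. The FIR model is the case $n_a=0$. As $\qA$ is built from the measured signals, $\dA$ has the same structure as $A$.

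To formalize this, we fix a partition of the columns into $G$ groups, each made of at most $m$ consecutive columns. We call the perturbations \emph{admissible} if \eqref{data} holds and $\dA$ is Toeplitz on each group. For \eqref{arx} we take $G=\lceil n_a/m\rceil+\lceil n_b/m\rceil\leq 3n/m$. The static model is the case of $n$ groups of one column. We write $x_{(b)}$ for the part of $x$ in group $b$, and set
\begin{equation}\label{eta}
\|x\|_{2,1}:=\sum_{b=1}^G\|x_{(b)}\|_2,\qquad B:=\min\{k,G\},\qquad \eta:=\Dy+\DA d\sqrt{2kB}.
\end{equation}
At most $B$ groups meet $S$, so $\|\xtrue\|_{2,1}\leq d\sqrt{kB}$.

We now recall the result to be improved. Suppose that $H=\qA^T\qA/m$ has unit diagonal, and let
\begin{equation}\label{ab}
\alpha:=\max_{i\in S}\sum_{l\in S\setminus\{i\}}|H_{i,l}|,\qquad \beta:=\max_{j\notin S}\sum_{l\in S}|H_{j,l}|.
\end{equation}
In our scaling, \cite[Theorem 2]{fos20} states that, given the right signs, a linear program followed by thresholding at $\tau\leq c/2$ returns $S$ if, for some $\xi>0$,
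\begin{equation}\label{old}
\alpha+\beta\leq 1-2\xi,\qquad k\big(2\Dy+\DA(k+\widehat k)d\big)\leq\tau\xi .
\end{equation}
Here $\widehat k$ is the sparsity of the estimate, and the correlations are those of the observed matrix, as in the proof given there. For $\dy=0$, \cite[Theorem 1]{ros10} bounds the $\ell_2$ error by a multiple of $\DA\|\xtrue\|_1$ under a restricted eigenvalue condition. This allows $\DA$ of order $c/(kd)$. For Toeplitz matrices generated by white noise, that condition holds with $O(k\log^2k\log^2n)$ rows \cite{kra14}.

The static model leaves little room beyond this. Let $x'$ have $k-1$ entries equal to $d$, and let $x$ have one further entry $c$ in position $j$. Add $cA_j/((k-1)d)$ to each column of $A$ in the support of $x'$. The new matrix satisfies $A'x'=Ax$. It is about as well conditioned as $A$, since $A'=A(I+E)$ with $\|E\|_2\leq(k-1)^{-1/2}$. So the two supports are indistinguishable once $\DA\geq c\|A_j\|_\infty/((k-1)d)$. This perturbation, however, is not Toeplitz.

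Other works on perturbed sparse regression address different questions. The bounds in \cite{her10} go through spectral norms of submatrices of $\dA$, whose worst case is not reduced by the Toeplitz structure. In \cite{yan12}, the direction of each column of $\dA$ is known. In \cite{bel17,che12}, the errors are random and centered. Structured total least squares \cite{zhu11}, set-membership identification \cite{pig12} and concave penalties \cite{fos21} lead to non-convex problems. We are not aware of an earlier polynomial-time guarantee that uses the Toeplitz structure to pass the order $c/(kd)$.

\section{Frequency-domain $\ell_1$ approach}\label{sec:alg}

The method has two components: a norm in which Toeplitz perturbations are small, and a short sequence of $\ell_1$ problems. For a sequence $f$, we write $\widehat f(\omega)=\sum_tf_te^{-\mathrm{i}\omega t}$. Vectors are extended by zeros when needed.

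\subsection{Measuring the residual via its Fourier transform}

For $r\in\R^m$, let
\begin{equation}\label{norm}
\|r\|_\F:=\min\Big\{\frac{1}{2m\sqrt m}\sum_{l=1}^{2m}\big|\widehat z(\pi l/m)\big|~:~z\in\R^{2m},~(z_1,\dots,z_m)=r\Big\}.
\end{equation}
This is a rescaled grid version of the atomic norm used in line spectral estimation \cite{bha13}. Parseval's identity gives, for $r,h\in\R^m$,
\begin{equation}\label{basic}
\|r\|_\F\leq\frac{\|r\|_2}{\sqrt m}\leq\|r\|_\infty,\qquad |h^Tr|\leq\sqrt m\,\|r\|_\F\max_\omega|\widehat h(\omega)|.
\end{equation}

{\bf Example.} Take an FIR system with $k$ coefficients equal to $d$, whose input sensor has a constant offset $\DA$. Every entry of $\dA\xtrue$ equals $\DA kd$. So the Toeplitz structure does not help if the residual is measured by its amplitude or its power. On the other hand, this residual occupies a single frequency, and $\|\dA\xtrue\|_\F\leq\DA kd/\sqrt m$. The next lemma shows that a large residual is always concentrated in frequency.

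\begin{lemma}\label{lem:noise}
For admissible perturbations and every $x\in\R^n$,
$$\|\dy-\dA x\|_\F\leq\Dy+\sqrt2\,\DA\|x\|_{2,1}.$$
\end{lemma}
\begin{proof}
On group $b$, the entries of $\dA$ have the form $\epsilon_{t-j}$, with at most $2m-1$ consecutive values of $t-j$. The contribution of this group to $\dA x$ is therefore the restriction to $\{1,\dots,m\}$ of the circular convolution $z$, of length $2m$, of $\epsilon$ and $x_{(b)}$. By Cauchy--Schwarz and Parseval,
$$\frac1{2m}\sum_{l=1}^{2m}|\widehat z(\pi l/m)|\leq\|\epsilon\|_2\|x_{(b)}\|_2\leq\sqrt{2m}\,\DA\|x_{(b)}\|_2 .$$
We sum over $b$, and use \eqref{basic} for $\dy$.
\end{proof}

\subsection{Estimation of the support via truncated $\ell_1$ minimization}

Given a tentative support $T$, we consider the second-order cone program
\begin{equation}\label{prog}
\min_{x\in\R^n}\|x_{T^c}\|_1\quad\text{s. t.}\quad\|\qy-\qA x\|_\F\leq\eta,\qquad\Dy+\sqrt2\,\DA\|x\|_{2,1}\leq\eta .
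\end{equation}
By Lemma \ref{lem:noise}, $\xtrue$ is feasible. Moreover, $A(x-\xtrue)=(\qA x-\qy)+(\dy-\dA x)$, so every feasible $x$ satisfies
\begin{equation}\label{tube}
\|A(x-\xtrue)\|_\F\leq2\eta .
\end{equation}

With $T=\emptyset$, our analysis bounds the $\ell_2$ error only by a multiple of $\eta\sqrt k$. This locates most of $S$, but not all of it. We therefore stop penalizing the entries already found, and solve again. This device is known as iterative support detection \cite{wan10} or multi-stage convex relaxation \cite{zha13}.

\subsection{Summary of the frequency-domain $\ell_1$ approach}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm 1.} Input: $\qy,\qA,\Dy,\DA,k,c,d$. Output: an estimate $\xmin$ of $\xtrue$.
\begin{enumerate}
\item Compute $\eta$ from \eqref{eta}, and set $T=\emptyset$.
\item Repeat $L:=\lfloor\log_2\log_2(2k)\rfloor+2$ times: let $\xmin$ be any solution of Problem \eqref{prog}, and set $T=\{j:|\xmin_j|>c/2\}$.
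\end{enumerate}
\end{minipage}}
\end{center}

For $k=10$, four programs are solved. Neither the signs of $\xtrue$ nor the statistics of the input are used.

\section{Analysis of the frequency-domain $\ell_1$ approach}\label{sec:ta}

Throughout, $C$ denotes positive absolute constants whose value may change from line to line. The analysis rests on the following property of the true regressors.

\begin{definition}
Let $K\geq1$ be an integer and $0<\kappa\leq1$. The matrix $A$ is \emph{$(K,\kappa)$-exciting} if its columns have norm at most $3\sqrt m$, and
\begin{equation}\label{exc}
\kappa\|w_D\|_2\leq\sqrt s\,\|r'\|_\F+\frac{\|r''\|_2}{\sqrt m}
\end{equation}
for every $K$-sparse $w$, every set $D$ of $s\leq K$ indices, and every splitting $Aw=r'+r''$.
\end{definition}

For $r'=0$, this is the usual lower bound on sparse singular values. For $r''=0$ and $s=1$, it says that $\|Aw\|_\F$ controls each single entry of $w$.

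\subsection{Analysis of the iterations}

\begin{theorem}\label{th:det}
Let $A$ be $(K,\kappa)$-exciting with $K\geq40k/\kappa^2$, and assume that
\begin{equation}\label{new}
\eta=\Dy+\DA d\sqrt{2kB}\leq\frac{\kappa c}{10}.
\end{equation}
Then, for every $\xtrue\in\mathcal X$ and all admissible perturbations, the output of Algorithm 1 has the same support and signs as $\xtrue$, and $\|\xmin-\xtrue\|_\infty\leq2\eta/\kappa$.
\end{theorem}

\begin{proof}
Consider an iteration that starts from a set $T$ with $N:=|T\triangle S|\leq k$, as the first one does. Let $x$ solve Problem \eqref{prog}, and put
$$w=x-\xtrue,\qquad U=S\cup T,\qquad M=S\setminus T,\qquad\rho=\|w_{U^c}\|_1 .$$
Since $\xtrue$ is feasible, $\|x_M\|_1+\rho\leq\|\xtrue_M\|_1$. Hence
\begin{equation}\label{cone}
\rho\leq\|w_M\|_1\leq\sqrt N\|w_M\|_2 .
\end{equation}

We first make $w$ sparse by Maurey's empirical method, as in \cite{lec17}. Let $|D|\leq k$ and $q=\lceil36k/\kappa^2\rceil$. The part $v$ of $w$ outside $U\cup D$ is the mean of a random vector with at most one non-zero entry, of magnitude at most $\rho$, located outside $U\cup D$. The average $z$ of $q$ independent copies satisfies $\E\|A(z-v)\|_2^2\leq9m\rho^2/q$. We fix a realization that obeys this bound.

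The vector $w+z-v$ agrees with $w$ on $D$, and has at most $3k+q\leq K$ non-zero entries. We apply \eqref{exc} to it, with $r'=Aw$ and $r''=A(z-v)$. By \eqref{tube},
\begin{equation}\label{step}
\kappa\|w_D\|_2\leq2\eta\sqrt{|D|}+\frac{\kappa\rho}{2\sqrt k}.
\end{equation}
For $D=M$, \eqref{cone} and \eqref{step} give $\rho\leq2\eta N/\kappa+\rho/2$, so $\rho\leq4\eta N/\kappa$. Substituting into \eqref{step},
\begin{equation}\label{step2}
\kappa\|w_D\|_2\leq2\eta\Big(\sqrt{|D|}+\frac N{\sqrt k}\Big)\qquad\text{whenever }|D|\leq k .
\end{equation}

Now let $D^*=\{j:|w_j|\geq c/2\}$. For $D\subset D^*$ with $|D|\leq k$, \eqref{new} and \eqref{step2} yield
$$\tfrac12\sqrt{|D|}\leq\tfrac15\big(\sqrt{|D|}+N/\sqrt k\big),\qquad\text{hence}\qquad|D|\leq\frac{4N^2}{9k}<k .$$
So $D^*$ has no subset of size $k$, and the bound applies to $D^*$ itself. Every index misclassified by the new set $T$ belongs to $D^*$. If $N_i$ is the value of $|T\triangle S|$ after $i$ iterations, we conclude that
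$$N_0\leq k,\qquad N_{i+1}\leq\frac{N_i^2}{2k},\qquad\text{and so}\qquad N_i\leq2k\cdot2^{-2^i}.$$
Thus $N_{L-1}=0$. In the last iteration $\rho=0$, so $\xmin$ vanishes outside $S$. Finally, \eqref{step2} with $|D|=1$ gives $\|w\|_\infty\leq2\eta/\kappa<c$.
\end{proof}

\begin{remark}
The bound $d$ enters only through $\eta$. The proof works with any $\eta$ such that $\Dy+\sqrt2\DA\|\xtrue\|_{2,1}\leq\eta\leq\kappa c/10$. In this sense, the norm $\|\xtrue\|_1$ of the static theory is replaced by $\|\xtrue\|_{2,1}$.
\end{remark}

\subsection{Analysis of the excitation condition}

We now consider the FIR model, $A_{t,j}=u_{t-j}$. Let $\mathcal G$ be the class of centered Gaussian distributions for $(u_{1-n},\dots,u_{m-1})$ whose covariance matrix has all its eigenvalues in $[1/4,4]$. The input may be colored and non-stationary, and $A$ need not have small coherence.

\begin{theorem}\label{th:gauss}
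There are absolute constants $\kappa\in(0,1]$ and $C_0$ with the following property. If the input distribution is in $\mathcal G$ and
\begin{equation}\label{samples}
m\geq C_0\,k\log(2k)\log m\log n,
\end{equation}
then $A$ is $(\lceil40k/\kappa^2\rceil,\kappa)$-exciting with probability at least $1-1/n$. On this event, if
$$\Dy+\DA d\sqrt{2k\min\{k,\lceil n/m\rceil\}}\leq\frac{\kappa c}{10},$$
Algorithm 1 recovers the support and signs of every $\xtrue\in\mathcal X$ under all admissible perturbations, even if these depend on the input.
\end{theorem}

The proof needs some notation and two lemmas. We use two standard facts about Gaussian vectors. The supremum of a bounded centered Gaussian process with variances at most $\sigma^2$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma^2)}$, and the same holds for the lower tail \cite{bou13}. If $r,r'$ are independent centered Gaussian vectors and $Z$ is a seminorm, then $\Pr(Z(r+r')\leq t)\leq\Pr(Z(r)\leq t)$; this is Anderson's inequality \cite{and55}.

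\medskip
\noindent\emph{Local spectra.} Divide $[0,\pi]$ into $m$ intervals $I_i$ of length $\pi/m$, with midpoints $\omega_i$. For a real $f\in\ell_2(\Z)$, define the seminorms
$$\sigma_i(f):=\Big(\frac m\pi\int_{I_i}|\widehat f|^2\Big)^{1/2},\qquad\|f\|_*:=\max_i\sigma_i(f).$$
Then $\frac1m\sum_i\sigma_i(f)^2=\|f\|_2^2$ and $\|f\|_*\leq\|f\|_1$. For $h\in\R^m$, Gallagher's large sieve argument gives
$$\sum_i\max_{I_i}|\widehat h|^2\leq\frac m\pi\int_0^\pi|\widehat h|^2+2\int_0^\pi|\widehat h|\,|\widehat h'|\leq(1+2\pi)m\|h\|_2^2 .$$
So, if $u^0$ is standard white Gaussian noise on $\Z$,
\begin{equation}\label{var}
\mathrm{Var}\Big(\sum_{t=1}^mh_t(f*u^0)_t\Big)=\frac1\pi\int_0^\pi|\widehat h|^2|\widehat f|^2\leq8\|h\|_2^2\|f\|_*^2 .
\end{equation}
In particular, $\mathrm{Var}(h^TAw)\leq32\|h\|_2^2\|w\|_*^2$ for inputs in $\mathcal G$.

\medskip
\noindent\emph{Windowed transform.} Let $\psi_t=\min\{t,m+1-t\}/m$ for $1\leq t\leq m$. This window is non-negative, its sum lies in $[m/4,m]$, and its second differences have absolute sum $4/m$. Therefore
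\begin{equation}\label{window}
|\widehat\psi(\omega)|\leq\frac{Cm}{(1+m|\omega|)^2}\quad(|\omega|\leq\pi),\qquad|\widehat\psi(\omega)|\geq\frac mC\quad\Big(|\omega|\leq\frac\pi{2m}\Big).
\end{equation}
For $r\in\R^m$, put $Y_i(r)=m^{-1/2}\sum_t\psi_tr_te^{-\mathrm i\omega_it}$. By Parseval, $\sum_i|Y_i(r)|^2\leq2\|r\|_2^2$. If $z$ extends $r$ as in \eqref{norm}, then
$$Y_i(r)=\frac1{2m\sqrt m}\sum_{l=1}^{2m}\widehat z(\pi l/m)\,\widehat\psi(\omega_i-\pi l/m),$$
so \eqref{window} gives $\frac1m\sum_i|Y_i(r)|\leq C\|r\|_\F$. Consequently, for all weights $\theta$ in
$$\Theta_s:=\Big\{\theta\in[0,\sqrt s]^m:\frac1m\sum_i\theta_i^2\leq1\Big\},$$
we have
\begin{equation}\label{test}
\frac1m\sum_i\theta_i|Y_i(r'+r'')|\leq C\Big(\sqrt s\,\|r'\|_\F+\frac{\|r''\|_2}{\sqrt m}\Big).
\end{equation}

\medskip
\noindent\emph{A deterministic norm.} Fix integers $1\leq s\leq K$, and define on $\R^n$
$$\|w\|_\circ:=\max_{\theta\in\Theta_s}\frac1m\sum_i\theta_i\sigma_i(w),\qquad\mathcal W:=\{w:\ w\text{ is $K$-sparse},\ \|w\|_\circ=1\}.$$
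For $v\neq0$, the weights $\sigma_i(v)/\max\{\|v\|_2,\|v\|_*/\sqrt s\}$ belong to $\Theta_s$. By Parseval and Cauchy--Schwarz,
\begin{equation}\label{dual}
v^Tw\leq\frac1m\sum_i\sigma_i(v)\sigma_i(w)\leq\|w\|_\circ\max\Big\{\|v\|_2,\frac{\|v\|_*}{\sqrt s}\Big\}.
\end{equation}
If $v$ is $s$-sparse, the maximum equals $\|v\|_2$. Hence
\begin{equation}\label{top}
\|w_D\|_2\leq\|w\|_\circ\qquad\text{whenever }|D|=s .
\end{equation}

The first lemma shows that $\mathcal W$ has small entropy. It applies Maurey's method, as in \cite{rud08}, recursively over the scales. This way of passing from $L_2$ to $L_1$ entropy bounds comes from sampling discretization theory, see \cite{dai23}.

\begin{lemma}\label{lem:part}
Let $\lambda_j=2^{1-j}K$ and $\varphi_j=\lambda_j\min\{\lambda_j,\sqrt s\}$. Then $\|w\|_*\leq K/\sqrt s$ on $\mathcal W$. Moreover, $\mathcal W$ has nested partitions $\mathcal P_0=\{\mathcal W\},\mathcal P_1,\dots$ with
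$$\log|\mathcal P_j|\leq\frac{CK\log m\log n}{\varphi_j},$$
such that any $w,w'$ in the same cell of $\mathcal P_j$ satisfy
\begin{equation}\label{diam}
\|w-w'\|_*\leq\lambda_j,\qquad\|w-w'\|_1^2\leq\frac{8K\lambda_j^2}{\varphi_j}.
\end{equation}
\end{lemma}

\begin{proof}
For $w\in\mathcal W$ we have $\|w\|_*\leq\sqrt K\|w\|_2$. So \eqref{dual} with $v=w$ gives $\|w\|_2\leq\sqrt{K/s}$, and then $\|w\|_*\leq K/\sqrt s$. In particular, the first bound in \eqref{diam} holds for $j=0$.

The first bound in \eqref{diam} always implies the second. Indeed, $v=w-w'$ is $2K$-sparse and $\|v\|_\circ\leq2$. Applying \eqref{dual} to $v^Tv$ gives $\|v\|_2^2\leq\max\{4,2\lambda_j/\sqrt s\}\leq4\lambda_j^2/\varphi_j$.

Next, an $\ell_1$ ball of radius $\rho$ can be split into at most
\begin{equation}\label{maurey}
\exp\big(C(\rho/\lambda)^2\log m\log n\big)
\end{equation}
sets of $\|\cdot\|_*$-diameter at most $\lambda$. This is trivial if $\lambda\geq2\rho$. Otherwise, center the ball at the origin. Each of its points $v$ is the mean of a random vector equal to $0$ or to $\pm\rho$ times a coordinate vector. Let $z$ be the average of $q$ independent copies. Since $\sigma_i$ is a Euclidean seminorm, $\E\sigma_i(z-v)\leq\rho/\sqrt q$. Changing one copy changes $\sigma_i(z-v)$ by at most $2\rho/q$. By the bounded differences inequality and a union bound over $i$, some realization has $\|z-v\|_*\leq C\rho\sqrt{\log m/q}$. This is at most $\lambda/2$ for some $q\leq C(\rho/\lambda)^2\log m$. As $z$ takes at most $(2n+1)^q$ values, \eqref{maurey} follows.

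By \eqref{diam} and \eqref{maurey}, each cell of $\mathcal P_{j-1}$ splits into at most $\exp(CK\log m\log n/\varphi_{j-1})$ cells of diameter at most $\lambda_j$. These form $\mathcal P_j$. Since $\varphi_{j-1}\geq2\varphi_j$, the bound on $\log|\mathcal P_j|$ follows by summing a geometric series.
\end{proof}

The second lemma gives a lower bound on a set of frequencies where the local spectrum has constant order.

\begin{lemma}\label{lem:cell}
There are absolute constants $R,C_1\geq1$ with the following property. Let the input distribution be in $\mathcal G$, let $\Omega\subset\{1,\dots,m\}$ have $q\geq1$ elements, and let $v\in\R^n$ and $\lambda>0$ satisfy $R\lambda\leq\sigma_i(v)\leq4R\lambda$ for all $i\in\Omega$. Then, with probability at least $1-2e^{-q/C_1}$,
$$\sum_{i\in\Omega}|Y_i(Aw)|\geq\lambda q$$
for all $w$ in $Q:=\{w\in\R^n:\|w-v\|_*\leq\lambda,\ \|w-v\|_1^2\leq\lambda^2q/\log n\}$.
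\end{lemma}

\begin{proof}
Consider the seminorm $Z(r)=\sum_{i\in\Omega}(|\mathrm{Re}\,Y_i(r)|+|\mathrm{Im}\,Y_i(r)|)$. We can write $Z(r)=\max_{h\in\mathcal H}h^Tr$, where $\mathcal H\subset\R^m$ has at most $4^q$ elements, each of norm at most $2\sqrt q$. None of the constants below depends on $R$.

For $h\in\mathcal H$, let $X_h=\sup_{w\in Q}h^TA(w-v)$. The entries of $A^Th$ have variance at most $16q$, so
$$\E X_h\leq\lambda\sqrt{q/\log n}\;\E\|A^Th\|_\infty\leq C\lambda q .$$
By \eqref{var}, each term in the supremum has variance at most $128\lambda^2q$. Gaussian concentration and a union bound over $\mathcal H$ give an absolute constant $C_2\geq1$ such that, with probability at least $1-e^{-q}$,
\begin{equation}\label{osc}
\sup_{w\in Q}Z(A(w-v))\leq C_2\lambda q .
\end{equation}

We now bound $Z(Av)$ from below. In distribution, the input is $\frac12u^0$ plus an independent centered Gaussian vector. Let $f$ be the real sequence whose transform equals $\widehat v$ on $\bigcup_{i\in\Omega}(I_i\cup-I_i)$ and vanishes elsewhere in $[-\pi,\pi]$. The Gaussian processes $f*u^0$ and $(v-f)*u^0$ have disjoint spectra, so they are independent. Hence $Av$ is distributed as
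$$r:=\tfrac12\big((f*u^0)_t\big)_{t=1}^m$$
plus an independent centered Gaussian vector. By Anderson's inequality, it suffices to bound the lower tail of $Z(r)$.

For $i\in\Omega$, the second bound in \eqref{window} gives
$$\E|Y_i(r)|^2=\frac1{8\pi m}\int_{-\pi}^\pi|\widehat\psi(\omega_i-\omega)|^2|\widehat f(\omega)|^2\,d\omega\geq\frac{\sigma_i(v)^2}C .$$
The real and imaginary parts of $Y_i(r)$ are Gaussian, so $\E Z(r)\geq R\lambda q/C_3$ for an absolute $C_3\geq1$. Since $\|f\|_*\leq4R\lambda$, \eqref{var} gives $\mathrm{Var}(h^Tr)\leq128R^2\lambda^2q$ for $h\in\mathcal H$. By Gaussian concentration,
\begin{equation}\label{center}
\Pr\Big(Z(Av)\leq\frac{R\lambda q}{2C_3}\Big)\leq e^{-q/C}.
\end{equation}
Choose $R=2C_3(C_2+2)$. Outside the exceptional events of \eqref{osc} and \eqref{center}, $Z(Aw)\geq2\lambda q$ on $Q$. Finally, $Z(Aw)\leq\sqrt2\sum_{i\in\Omega}|Y_i(Aw)|$.
\end{proof}

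We combine the two lemmas through a decomposition into level sets, in the spirit of \cite{hav16}.

\medskip
\begin{proof} (of Theorem \ref{th:gauss}).
Let $K\geq1$ be arbitrary, put $J=\lceil\log_2(8RK)\rceil$, and assume that
\begin{equation}\label{mK}
m\geq C_4JK\log m\log n
\end{equation}
for a large absolute constant $C_4$. We show that $A$ is $(K,\kappa)$-exciting with probability at least $1-1/n$, for an absolute $\kappa$. The theorem then follows by taking $K=\lceil40k/\kappa^2\rceil$ and applying Theorem \ref{th:det}.

\medskip
\noindent{\bf Step 1: level sets.} Fix $s\leq K$, and choose a point in each cell of the partitions of Lemma \ref{lem:part}. For $w\in\mathcal W$, let $v_j$ be the point chosen in the cell of $\mathcal P_j$ that contains $w$. For $1\leq j\leq J$, let
$$\Omega_j=\{i\notin\Omega_1\cup\dots\cup\Omega_{j-1}:\sigma_i(v_j)>R\lambda_j\},\qquad\mu_j=\frac{\varphi_j|\Omega_j|}m .$$
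The partitions are nested, so $\Omega_j$ depends only on the cell of $w$ in $\mathcal P_j$.

If $i\in\Omega_j$, then $\sigma_i(v_{j-1})\leq R\lambda_{j-1}$. For $j=1$, this holds because $\|v_0\|_*\leq K$. The points $w$, $v_j$ and $v_{j-1}$ lie in one cell of $\mathcal P_{j-1}$, so
\begin{equation}\label{level}
R\lambda_j<\sigma_i(v_j)\leq4R\lambda_j,\qquad\sigma_i(w)\leq4R\lambda_j\qquad(i\in\Omega_j).
\end{equation}
If $i$ is in none of these sets, then $\sigma_i(w)\leq(R+1)\lambda_J\leq1/2$.

Let $\mu=\sum_j\mu_j$. For $\theta\in\Theta_s$ we have $\theta_i\lambda_j\leq\varphi_j+\theta_i\sqrt{\varphi_j}$, as one sees by separating the cases $\lambda_j\geq\sqrt s$ and $\lambda_j<\sqrt s$. By Cauchy--Schwarz,
$$1=\|w\|_\circ\leq\tfrac12+4R(\mu+\sqrt\mu),\qquad\text{hence}\qquad\mu\geq\mu_*:=(16R)^{-2}.$$
Call level $j$, and the corresponding cell of $\mathcal P_j$, \emph{heavy} if $\mu_j\geq\mu_*/(2J)$. For each $w$, the sum $\mu'$ of $\mu_j$ over its heavy levels is at least $\mu_*/2$.

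\medskip
\noindent{\bf Step 2: union bound.} For a heavy cell of $\mathcal P_j$, \eqref{mK} gives
$$|\Omega_j|\geq q_j:=\frac{\mu_*m}{2J\varphi_j}\geq\frac{C_4\mu_*}2\cdot\frac{K\log m\log n}{\varphi_j}.$$
If $C_4$ is large, Lemma \ref{lem:part} shows that $\log|\mathcal P_j|\leq q_j/(2C_1)$. It also shows that the cell is contained in the set $Q$ of Lemma \ref{lem:cell} for $(v,\lambda,\Omega)=(v_j,\lambda_j,\Omega_j)$. By \eqref{level}, that lemma applies. So, outside an event of probability $2e^{-q_j/(2C_1)}$,
\begin{equation}\label{good}
\sum_{i\in\Omega_j}|Y_i(Aw)|\geq\lambda_j|\Omega_j|
\end{equation}
for every $w$ in every heavy cell of $\mathcal P_j$.

If a heavy cell exists, then $\lambda_j\leq\|v_j\|_*\leq K/\sqrt s$. Thus $\varphi_j\leq K$, and $q_j\geq\frac12C_4\mu_*\log m\log n$. There are $JK\leq n$ pairs $(j,s)$. For large $C_4$, \eqref{good} therefore holds for all of them with probability at least $1-1/(2n)$. By Gaussian concentration, the probability that some column has norm above $3\sqrt m$ is at most $ne^{-m/8}\leq1/(2n)$.

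\medskip
\noindent{\bf Step 3: conclusion.} Suppose that none of these exceptional events occurs, and let $w\in\mathcal W$. Set
$$\theta_i=\frac{\min\{\lambda_j,\sqrt s\}}{\max\{1,\sqrt{\mu'}\}}\quad\text{if $i\in\Omega_j$ and $j$ is heavy},\qquad\theta_i=0\quad\text{otherwise}.$$
Since $\min\{\lambda_j,\sqrt s\}^2\leq\varphi_j$, we have $\theta\in\Theta_s$. By \eqref{good},
$$\frac1m\sum_i\theta_i|Y_i(Aw)|\geq\frac{\mu'}{\max\{1,\sqrt{\mu'}\}}\geq\frac{\mu_*}2 .$$
Together with \eqref{test} and \eqref{top}, this proves \eqref{exc} on $\mathcal W$ with an absolute $\kappa$. By homogeneity, it holds for all $K$-sparse vectors.
\end{proof}

\subsection{Optimality of the noise level}

The next result shows that the dependence of \eqref{new} on $k$, $n/m$ and $d/c$ is the right one.

\begin{theorem}\label{th:low}
There is an absolute constant $C_5$ with the following property. Consider the FIR model with $C_5\leq k\leq m<n$, and assume that $\eta\geq C_5\,c\sqrt{\log m}$. Then, for every estimator of the support, there are $\xtrue\in\mathcal X$ and an input distribution in $\mathcal G$ such that, with probability at least $1/3$, the estimator fails for some admissible perturbation.
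\end{theorem}

We use the existence of flat Littlewood polynomials \cite{bal20}: there is an absolute $\delta_0>0$ such that, for every $p\geq3$, some $P\in\{-1,1\}^p$ satisfies $|\widehat P(\omega)|\geq\delta_0\sqrt p$ for all $\omega$.

\medskip
\begin{proof}
Let $g=\lceil B/4\rceil$ and $p=\lfloor(k-1)/g\rfloor$. For $k\geq13$ we have $3\leq p<m$ and $gp\geq k/2$. Let $x'$ consist of $g$ copies of $dP$, placed at the lags $2mb+1,\dots,2mb+p$, for $0\leq b<g$. All these lags are smaller than $n$. This is clear if $g=1$; otherwise $n>4m$ and $2m(g-1)\leq m(B-1)/2<n/2$. Let $x$ be $x'$ with an additional entry $c$ at lag $n$. Then $x,x'\in\mathcal X$, and their supports differ.

Let $u$ be a standard white Gaussian input, $A(u)$ its matrix, and $v=(u_{t-n})_{t=1}^m$. The data
$$\qA=A(u),\qquad\qy=A(u)x=A(u)x'+cv$$
come from $x$ without any perturbation. We show that, with probability at least $2/3$, they also come from $x'$, with admissible perturbations and an input $u'$ whose distribution is in $\mathcal G$. On this event the estimator is wrong for $x$ or for $x'$, which proves the theorem.

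\medskip
\noindent{\bf Case 1: $\Dy\geq\eta/2$.} Take $u'=u$ and $\dy=cv$. For large $C_5$, $\|cv\|_\infty\leq\Dy$ with probability at least $2/3$.

\medskip
\noindent{\bf Case 2: $\DA d\sqrt{2kB}\geq\eta/2$.} Define $\zeta\in\ell_2(\Z)$ by $\widehat\zeta=\widehat v/\widehat P$. Set
$$\epsilon_{t-2mb}=\frac c{dg}\,\zeta_t\qquad(1-p\leq t\leq m-1,\quad0\leq b<g),$$
and $\epsilon=0$ elsewhere. The $g$ intervals used here are disjoint, because $m+p-1<2m$. For $1\leq t\leq m$, we have $(x'*\epsilon)_t=c(P*\zeta)_t=cv_t$. So $u'=u+\epsilon$ satisfies $A(u')x'=\qy$, and the required perturbation is the Toeplitz matrix $\dA=-A(\epsilon)$.

The linear map $u\mapsto\epsilon$ has norm at most $c/(\delta_0d\sqrt{gp})$, which is at most $1/2$ for large $C_5$. Hence the distribution of $u'$ is in $\mathcal G$. Each $\zeta_t$ is centered Gaussian with variance at most $1/(\delta_0^2p)$, and fewer than $2m$ of them are used. Also, $g\sqrt p\geq\sqrt{kB/8}$. So, with probability at least $2/3$ and for large $C_5$,
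$$\|\epsilon\|_\infty\leq\frac{Cc\sqrt{\log m}}{d\sqrt{kB}}\leq\DA .$$
\end{proof}

\begin{remark}\label{rem:rms}
The logarithmic gap disappears if the errors are bounded in power. Suppose only that $\|\dy\|_2\leq\sqrt m\,\Dy$, and that any $2m$ consecutive input errors have norm at most $\sqrt{2m}\,\DA$. Lemma \ref{lem:noise}, and hence Theorems \ref{th:det} and \ref{th:gauss}, remain valid. In the last proof, $\|v\|_2\leq2\sqrt m$ with probability at least $3/4$. Moreover, $\|\zeta\|_2\leq\|v\|_2/(\delta_0\sqrt p)$, and $2m$ consecutive samples meet at most two of the $g$ intervals. So Theorem \ref{th:low} holds for $\eta\geq C_5c$, and the threshold in this model is determined up to an absolute constant.
\end{remark}

\begin{remark}
Theorem \ref{th:low} uses the fact that the input covariance is unknown, in line with the deterministic setting of \cite{fos20}. If the input is known to be white, one can threshold $\qA^T\qy/m$, in the style of the correlation methods of \cite{che12}. The matrix errors then contribute a term of order $\DA\|\xtrue\|_2$. That estimator is biased for correlated inputs, even without noise.
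\end{remark}

\subsection{Analysis under the coherence condition}

Theorem \ref{th:det} applies to ARX models, but Theorem \ref{th:gauss} does not. In fact, if both orders in \eqref{arx} are overestimated, a shift of the equation gives a $(k+1)$-sparse null vector of $A$, and the excitation condition fails. We therefore record what Lemma \ref{lem:noise} gives under the first condition in \eqref{old}, which depends on the support. Let
$$\chi:=\frac1{\sqrt m}\max_{j,\omega}|\widehat{A_j}(\omega)|.$$
For Gaussian signals with bounded spectral density, $\chi=O(\sqrt{\log n})$ with high probability.

\begin{proposition}\label{prop:coh}
Let $\xtrue\in\mathcal X$ and let the perturbations be admissible. Assume that $H$ has unit diagonal, that $\alpha+\beta\leq1-2\xi$ in \eqref{ab}, and that
$$\varepsilon:=\min\{\Dy+\DA kd,\ (1+\chi)\eta\}<\xi c .$$
Then, for a suitable $\lambda>0$, the function $\frac1{2m}\|\qy-\qA x\|_2^2+\lambda\|x\|_1$ has a unique minimizer, with the same support and signs as $\xtrue$.
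\end{proposition}

\begin{proof}
Let $r=\qy-\qA\xtrue=\dy-\dA\xtrue$. We first show that $\|\qA^Tr\|_\infty\leq m\varepsilon$. We have $\|r\|_\infty\leq\Dy+\DA kd\leq\sqrt k\,\eta$ and $|\qA_j^Tr|\leq m\|r\|_\infty$, which covers the first term in $\varepsilon$. If the second term is the smaller one, then $\eta<d$, so $\DA\sqrt k<1$. By \eqref{basic} and Lemma \ref{lem:noise},
$$\frac{|\qA_j^Tr|}m\leq\frac{|A_j^Tr|}m+\DA\|r\|_\infty\leq(\chi+1)\eta .$$

The rest is the classical argument of Fuchs and Tropp \cite{fuc05,tro06}. Pick $t\in(\varepsilon/\xi,c)$, and set $\lambda=t(1-\alpha)-\varepsilon>0$. Let $x$ be the minimizer among vectors supported in $S$. Its optimality conditions give $\|H_{S,S}(x-\xtrue)_S\|_\infty\leq\varepsilon+\lambda$. By diagonal dominance, $\|x-\xtrue\|_\infty\leq t<c$. For $j\notin S$,
$$\frac{|\qA_j^T(\qy-\qA x)|}m\leq\varepsilon+\beta t<\lambda,$$
because $t(1-\alpha-\beta)\geq2\xi t>2\varepsilon$. Since $H_{S,S}$ is invertible, $x$ is the unique global minimizer.
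\end{proof}

\begin{remark}
Conditions \eqref{old} imply $\varepsilon\leq\xi c/(2k)$, so the hypotheses of Proposition \ref{prop:coh} are weaker than those of \cite[Theorem 2]{fos20}. However, coherence conditions need $m$ of order $k^2$ when they are imposed on all supports \cite[Chapter 5]{fou13}. A related $k^2$ barrier is proved in \cite{che26} for sup-norm recovery when the noise may depend on the design. Theorem \ref{th:gauss} has no such restriction, because it uses the bound on $\|r\|_\F$ and not only its consequence for $\|A^Tr\|_\infty$.
\end{remark}

\section{Conclusions}\label{sec:con}

The Toeplitz structure of dynamic data changes the noise threshold for exact support recovery. The static quantity $\Dy+\DA kd$ is replaced, up to constants, by $\Dy+\DA d\sqrt{k\min\{k,n/m\}}$. A few convex programs reach this threshold, with no prior estimate of the signs. For FIR models with Gaussian inputs of unknown, well-conditioned covariance, a nearly linear number of samples suffices. The threshold is then optimal up to $\sqrt{\log m}$ for errors bounded in amplitude, and up to a constant for errors bounded in power.

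The results are theoretical. We have not optimized the constants or the logarithms in \eqref{samples}, and we report no simulations. It remains open to close the $\sqrt{\log m}$ gap, and to obtain a nearly linear sample size for general ARX models.

\end{document}
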